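# MeetSketch: Boolean queries on any losslessly mergeable sketch, up to random false positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of sets is *losslessly mergeable* if the sketch of a union is determined by the sketches of its parts. We show that every such sketch can be made to support intersections and differences, up to random false positives. Given a random oracle and an $s$-bit losslessly mergeable sketch, our construction keeps $O(p^{-1}\log^2\frac{s}{p\delta})$ copies of it per set and is again losslessly mergeable. Consider any Boolean combination of any number of sets, with complements taken inside their union. With probability $1-\delta$, we recover exactly the original sketch of that combination enlarged by a rate-$p$ sample of the union. In the worst case, this space is optimal up to the squared logarithm.

As a consequence, any metric-valued statistic with an $s$-bit losslessly mergeable sketch and an $s'$-bit fingerprint for two-set intersections has a losslessly mergeable sketch of $O(ss'\log^2(2ss'))$ bits for all Boolean queries. The error is at most tripled, and each query succeeds with constant probability. Both ingredients are necessary. HyperMinHash made this combination for cardinality; we show that it can be made for every such statistic.

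## 1 Introduction

A database often summarizes each attribute by a small sketch of the set of records having it. If the sketches can be merged, they answer OR queries. Analysts also ask for AND and NOT: *how many triangles are formed by the links that were active on Monday and Tuesday but not on Wednesday?* A mergeable triangle counter offers no evident way to answer.

Yu and Weber [1] addressed this problem for cardinality. HyperLogLog [2] is small and mergeable, and $b$-bit MinHash [3] is small and handles the intersection of two sets. Their HyperMinHash sketch has both abilities in buckets of LogLog size, and so answers nested queries such as $|A\cap(B\cup C)|$. We ask which other statistics admit such a sketch.

### 1.1 Mergeable sketches

Throughout, *mergeable* means losslessly mergeable: once the hash functions are fixed, the state $\sigma(A)$ depends only on the set $A$, and $\sigma(A\cup B)$ is determined by $\sigma(A)$ and $\sigma(B)$. Examples include MinHash [4], HyperLogLog, Bloom filters [5], the span of a set of vectors, and the connected components of a set of edges. Summaries whose state depends on the order of insertions or merges are outside our scope.

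### 1.2 Set expressions and fingerprints

Set expressions are well studied when the statistic is a count or a weighted count. Theta sketches [6] and exponential sketches [7] evaluate the expression on a coordinated sample. SetSketch [8] interpolates between MinHash and HyperLogLog, and Pagh, Stöckel and Woodruff [9] prove space bounds for intersection sizes. These analyses use the fact that the statistic is a sum over items. We know of no earlier method that applies to an arbitrary mergeable sketch.

The closest structural result is due to Cohen, Nelson, Sarlós, Singhal and Stemmer [10]. They show that after a random base set is inserted into any mergeable sketch, only a small pool of items can still change it, and they use this to design adaptive attacks. Their bound is a form of the sampling lemma of Clarkson [11] and of Gärtner and Welzl [12]. It is also our starting point.

### 1.3 Boolean queries from any mergeable sketch

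As in [1], we assume shared randomness and a random oracle. We prove three results.

1. **A general construction (Theorem 1).** Let $C$ be a Boolean combination of sets whose union is $S$. From their *MeetSketches* we compute, with probability $1-\delta$, the state $\sigma(C\cup Z)$, where $Z$ is a rate-$p$ sample of $S$. The number of copies of $\sigma$ depends only on $p$, $\delta$ and the size of $\sigma$. It does not depend on the formula or the number of sets.

2. **A characterization (Theorem 2).** For any metric-valued statistic, let $s$ be the space needed for unions alone, and let $b$ be the statistic's block sensitivity at the permitted error (Definition 3). At constant success probabilities, Boolean queries need $\Omega(s+b)$ bits. If the error may be tripled, $O(sb\log^2(2sb))$ bits suffice. Any fingerprint for two-set intersections already needs $\Omega(b)$ bits, which gives the combination stated in the abstract.

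3. **Near-optimality (Theorem 3).** For some sketches and statistics, both upper bounds are tight up to the squared logarithm.

Our table has the layout of a Count-Min sketch [13]. Reading such a table by lattice meets was proposed by Boldi and Vigna [14]. The main new ingredient is Proposition 4, which controls these meets for every mergeable sketch with no dependence on the size of the universe.

## 2 Methods

We first give the intuition. Write $\operatorname{cl}(A)$ for the set of items whose insertion would leave $\sigma(A)$ unchanged.

Suppose we agree to add a sample $Z$ of the union $S$ to the answer. The items of $\operatorname{cl}(Z)$ then become irrelevant, and by the sampling lemma few items of $S$ remain. Short random tags suffice to tell the remaining items apart, much as the short mantissa of HyperMinHash tells apart the few items with a large exponent.

If each set stored one sketch per tag, we could read off which sets contain each remaining item. The item is in a set exactly when that set's sketch for its tag changes $\sigma(Z)$. We could then evaluate the formula item by item.

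There are too many tags for this to be space-efficient. We therefore hash the tags into a few short rows, and look up a tag by intersecting the closures of its cells. This intersection may contain spurious items, which must all be absorbed by $Z$. A union bound over a universe of $n$ items would call for about $\log n$ rows, and would destroy a LogLog space bound. Proposition 4 avoids that union bound.

### 2.1 Implementation details

Let $k\ge1$ bound the rank of $\sigma$ (Definition 1); we may always take $k=s$. Fix $0<\delta\le1/2$ and $p=1/P$ for an integer $P\ge1$. Logarithms are to base 2. Set
$$\gamma=\left\lceil \frac{64k^2P}{\delta^3}\right\rceil,\qquad m=2P\gamma,\qquad r=\left\lceil\log\frac{8km}{\delta}\right\rceil,\qquad w=4rP .$$
The oracle supplies the following objects, independently of each other and of $\sigma$:

- a uniformly random tag function $h:U\to[m]$, where $U$ is the universe;
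- uniformly random row functions $\varphi_1,\dots,\varphi_r:[m]\to[w]$;
- a uniformly random set $\Gamma$ of exactly $\gamma$ tags;
- a set $R_1$ containing each item of $U$ independently with probability $1/(2P-1)$.

Let $R=R_1\cup h^{-1}(\Gamma)$. Whatever $\Gamma$ is, each item avoids $R$ independently with probability $\frac{2P-2}{2P-1}\cdot\frac{2P-1}{2P}=1-p$.

#### 2.1.1 Building the sketch

The MeetSketch of $A$ consists of a *background cell* $\sigma(A\cap R)$ and the *table cells*
$$\sigma(\{x\in A:\varphi_i(h(x))=c\}),\qquad i\in[r],\ c\in[w].$$
All cells use the same outcome of the randomness of $\sigma$. Inserting an item updates at most $r+1$ cells.

#### 2.1.2 Union

Each cell sketches the intersection of $A$ with a fixed subset of $U$. Merging two MeetSketches cell by cell therefore gives the MeetSketch of the union.

#### 2.1.3 Answering a Boolean query

The *lookup* of tag $j$ in $A$ is
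$$L_j(A)=\bigcap_{i=1}^r\operatorname{cl}\big(\{x\in A:\varphi_i(h(x))=\varphi_i(j)\}\big).$$
It is determined by $r$ table cells. It is monotone in $A$ and contains every item of $A$ with tag $j$. Given the MeetSketches of $A_1,\dots,A_\ell$, with union $S$, and a formula $F$, we proceed as follows.

1. Merge the background cells to obtain $\sigma(Z)$, where $Z=S\cap R$. Initialize the output to $\sigma(Z)$.
2. For each tag $j\in[m]$:
   - for each $a\in[\ell]$, set $z_a=0$ if $L_j(A_a)\subseteq\operatorname{cl}(Z)$, and $z_a=1$ otherwise;
   - if $F(z_1,\dots,z_\ell)=1$, merge $\sigma(L_j(A_1)),\dots,\sigma(L_j(A_\ell))$ into the output.
3. Return the output.

### 2.2 Running time and a simpler variant

The query can be carried out on states rather than closures. It needs merges, equality tests, and the *meet*, which takes $\sigma(A)$ and $\sigma(B)$ to $\sigma(\operatorname{cl}(A)\cap\operatorname{cl}(B))$. For spans, the meet is the intersection of subspaces. For components, it is the common refinement of partitions. A query uses $O(\ell mr)$ such operations and $m$ evaluations of $F$.

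The meet always exists, but we do not claim that it is always efficiently computable. It can be avoided by giving each tag its own cell, so that $L_j(A)=\operatorname{cl}(A\cap h^{-1}(j))$. This variant uses $m+1$ copies of $\sigma$. The proof below applies to it as well, with the conclusion of Lemma 7 holding trivially.

### 2.3 Proofs

The universe $U$ is finite, and all sizes in bits are taken to be at least 1.

**Definition 1.** A *mergeable sketch* is a random map $\sigma$ on subsets of $U$ such that, for every outcome of its randomness, $\sigma(A\cup B)$ is determined by $\sigma(A)$ and $\sigma(B)$. It has *$s$ bits* if each outcome takes at most $2^s$ values. For a fixed outcome, let
$$\operatorname{cl}(A)=\{x\in U:\sigma(A\cup\{x\})=\sigma(A)\}.$$
A set $I$ is *irredundant* if $x\notin\operatorname{cl}(I\setminus\{x\})$ for all $x\in I$. Following [10], the *rank* of $\sigma$ is the largest size of an irredundant set, over all outcomes.

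We record some elementary facts. Mergeability says that $\sigma(A)=\sigma(B)$ implies $\sigma(A\cup Y)=\sigma(B\cup Y)$ for every $Y$. Hence $\operatorname{cl}$ is monotone. Adding the items of $\operatorname{cl}(A)$ one at a time gives $\sigma(\operatorname{cl}(A))=\sigma(A)$. Also $\sigma(A)$ determines $\operatorname{cl}(A)$, so states and closures determine each other, and
$$X\subseteq\operatorname{cl}(Y)\ \Longrightarrow\ \operatorname{cl}(X)\subseteq\operatorname{cl}(Y).\tag{1}$$

Distinct subsets of an irredundant set have distinct closures, so an $s$-bit sketch has rank at most $s$. A sketch made of $k$ minimum or maximum registers has rank at most $k$, whatever their precision. This is because each item of an irredundant set must be the sole winner of some register.

**Definition 2.** A *Boolean query* consists of sets $A_1,\dots,A_\ell$ and a function $F:\{0,1\}^\ell\to\{0,1\}$ with $F(0,\dots,0)=0$. Its *union* is $S=\bigcup_aA_a$. Its *result* $C\subseteq S$ is the set of items whose membership vector satisfies $F$.

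A *$q$-sample* of a set contains each of its items independently with probability $q$. A *fingerprint* is any encoding of sets using shared randomness, mergeable or not.

**Definition 3.** A *statistic* is a map $g$ from subsets of $U$ to a metric space with distance $d$. A *tolerance* assigns to each pair $C\subseteq S$ a permitted error $e(C,S)\in[0,\infty]$, such that
$$e(C',S')\le e(C,S)\quad\text{whenever } C\subseteq C'\subseteq S'\subseteq S.\tag{2}$$
The *block sensitivity* $b$ of $(g,e)$ is the largest number, over all $C\subseteq S$, of pairwise disjoint blocks $Y_i\subseteq S\setminus C$ satisfying
$$d\big(g(C),g(C\cup Y_i)\big)>2e(C,S).\tag{3}$$
If there is no such block, we set $b=1$.

This is a metric version of Nisan's block sensitivity [15]. A typical tolerance for a monotone nonnegative statistic is $e(C,S)=\tau g(S)$. The value $\infty$ can be used to exempt queries whose result is too small a part of the union.

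We can now state the three theorems.

**Theorem 1.** *Let $\sigma$ be a mergeable sketch of rank at most $k$, let $1/p$ be a positive integer, and let $0<\delta\le1/2$. MeetSketch is mergeable and consists of $O(p^{-1}\log^2\frac{k}{p\delta})$ copies of $\sigma$.*

*For each fixed $S\subseteq U$, the set $Z=S\cap R$ is a $p$-sample of $S$ that is independent of $\sigma$. With probability at least $1-\delta$, the query algorithm returns exactly $\sigma(C\cup Z)$, simultaneously for all Boolean queries with union $S$, where $C$ is the result of the query.*

**Theorem 2.** *Let $g$ be a statistic with tolerance $e$ and block sensitivity $b$.*

*(a) Suppose that for all $A,B$, their $s'$-bit fingerprints yield an estimate of $g(A\cap B)$ within $e(A\cap B,A\cup B)$ with probability at least $3/4$. Then $b\le6s'$.*

*(b) Suppose that a mergeable sketch with $s$ bits and rank at most $k$ estimates each $g(A)$ within $e(A,A)$ with probability at least $7/8$. Then there is a mergeable sketch of $O(sb\log^2(2kb))$ bits that, for each Boolean query, estimates $g(C)$ within $3e(C,S)$ with probability at least $3/4$.*

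**Theorem 3.** *(a) For all integers $s\ge1$ and $P\ge8$, there is an $s$-bit mergeable sketch $\sigma$ with the following property. Suppose that for all $A,B$, their fingerprints yield $\sigma((A\cap B)\cup Z)$ with probability at least $3/4$, where $Z$ is a random set containing each item with probability at most $1/P$. Then the fingerprints have $\Omega(sP)$ bits.*

*(b) For all integers $s,W\ge1$, there is a statistic $g$ with an exact $s$-bit mergeable sketch, and a constant tolerance $e$ with $b=\Theta(W)$, such that fingerprints estimating $g(A\cap B)$ within $3e$ with probability at least $3/4$ need $\Omega(sb)$ bits.*

Until the end of the proof of Theorem 1, we fix an outcome of $\sigma$. We begin with the proposition that makes the table work.

**Proposition 4.** *If $X_1,\dots,X_{2r}$ are independent, identically distributed random subsets of $U$, then*
$$\Pr\left[\ \bigcap_{i=1}^{r}\operatorname{cl}(X_i)\not\subseteq\operatorname{cl}\Big(\bigcup_{i=r+1}^{2r}X_i\Big)\right]\le\frac{k}{\binom{2r}{r}}\le\frac{k}{2^r}.$$

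*Proof.* Fix an outcome of the $X_i$. For each $r$-element set $I\subseteq[2r]$, let $V_I=\operatorname{cl}(\bigcup_{i\notin I}X_i)$. Call $I$ *bad* if some item lies in $\bigcap_{i\in I}\operatorname{cl}(X_i)$ but not in $V_I$, and choose one such item $u_I$.

Let $I\ne I'$ be bad. They have the same size, so there is an index $i\in I'\setminus I$. Then
$$u_{I'}\in\operatorname{cl}(X_i)\subseteq V_I,\qquad\text{whereas}\qquad u_I\notin V_I .$$
The chosen items are therefore distinct. By (1), the closure of all chosen items other than $u_I$ lies in $V_I$, and so misses $u_I$. Thus the chosen items form an irredundant set, and at most $k$ sets $I$ are bad.

By symmetry, each of the $\binom{2r}{r}$ sets $I$ is bad with the same probability. The event in the statement is that $\{1,\dots,r\}$ is bad. ∎

The next lemma is the known sampling lemma [10, 11, 12]. We include its proof for completeness.

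**Lemma 5.** *If $Y$ is a $q$-sample of $S$, then $\mathbb E\,|S\setminus\operatorname{cl}(Y)|\le k/q$.*

*Proof.* By monotonicity, $I=\{x\in Y:x\notin\operatorname{cl}(Y\setminus\{x\})\}$ is irredundant, so $|I|\le k$. For each $x\in S$,
$$\Pr[x\in I]=q\Pr[x\notin\operatorname{cl}(Y\setminus\{x\})]\ge q\Pr[x\notin\operatorname{cl}(Y)].$$
Summing over $x$ proves the lemma. ∎

Now fix $S$, and write
$$Z=S\cap R,\qquad N=S\setminus\operatorname{cl}(S\cap R_1),\qquad N_j=N\cap h^{-1}(j).$$
Since $R_1\subseteq R$, we have $S\setminus N\subseteq\operatorname{cl}(Z)$.

**Lemma 6.** *With probability at least $1-\delta/2$, every $N_j$ has at most one item.*

*Proof.* Lemma 5 gives $\mathbb E|N|\le2kP$. By Markov's inequality, $|N|\le8kP/\delta$ except with probability $\delta/4$. The tags are independent of $N$. Given this bound, two items of $N$ share a tag with probability at most
$$\frac{(8kP/\delta)^2}{2m}=\frac{16k^2P}{\delta^2\gamma}\le\frac\delta4 .\qquad∎$$

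**Lemma 7.** *With probability at least $1-\delta/2$, for every tag $j$ and both $X\in\{S,\ S\setminus N_j\}$,*
$$L_j(X)\subseteq\operatorname{cl}\big(Z\cup(X\cap h^{-1}(j))\big).$$

*Proof.* Condition on $h$ and $R_1$. This fixes the at most $2m$ pairs $(j,X)$, and leaves the $\varphi_i$ and $\Gamma$ random.

We generate $\Gamma$ as follows. Draw independent $(1/w)$-samples $\Gamma_1,\dots,\Gamma_r$ of $[m]$, and let $\Gamma'$ be their union. If $|\Gamma'|\le\gamma$, let $\Gamma$ be a uniform $\gamma$-element superset of $\Gamma'$. Otherwise, let $\Gamma$ be a uniform $\gamma$-element set. The procedure is invariant under permutations of $[m]$, so $\Gamma$ has the required distribution.

The size of $\Gamma'$ is binomial, with mean and variance at most $rm/w=\gamma/2$. By Chebyshev's inequality, $\Gamma'\subseteq\Gamma$ except with probability $2/\gamma\le\delta/4$.

Fix a pair $(j,X)$. For $i\in[r]$, define
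$$X_i=\{x\in X:\varphi_i(h(x))=\varphi_i(j)\},\qquad X_{r+i}=X\cap h^{-1}(\{j\}\cup\Gamma_i).$$
Each of these sets consists of the items of $X$ whose tag is $j$ or lies in a $(1/w)$-sample of the other tags. They are therefore identically distributed, and they are independent. By Proposition 4, except with probability $k2^{-r}$,
$$L_j(X)=\bigcap_{i=1}^r\operatorname{cl}(X_i)\subseteq\operatorname{cl}\big(X\cap h^{-1}(\{j\}\cup\Gamma')\big).$$
A union bound over the pairs costs $2mk2^{-r}\le\delta/4$. Finally, $\Gamma'\subseteq\Gamma$ implies $X\cap h^{-1}(\Gamma')\subseteq Z$. ∎

*Proof of Theorem 1.* There are $1+rw=1+4r^2P$ cells, and $r=O(\log(kP/\delta))$. Mergeability and the distribution of $Z$ were verified in Section 2.1.

Assume the conclusions of Lemmas 6 and 7. They hold together with probability at least $1-\delta$, and they depend on the query only through $S$. Since $S\setminus N\subseteq\operatorname{cl}(Z)$, Lemma 7 and (1) give
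$$L_j(S\setminus N_j)\subseteq\operatorname{cl}(Z),\qquad L_j(S)\subseteq\operatorname{cl}(Z\cup N_j).\tag{4}$$
Consider any query with union $S$, and any tag $j$.

*Case 1: $N_j\subseteq\operatorname{cl}(Z)$.* By (4) and monotonicity, $L_j(A_a)\subseteq\operatorname{cl}(Z)$ for all $a$. Thus $z=(0,\dots,0)$, and nothing is merged into the output.

*Case 2: $N_j=\{x\}$ with $x\notin\operatorname{cl}(Z)$.* If $x\in A_a$, then $x\in L_j(A_a)$, so $z_a=1$. If $x\notin A_a$, then $A_a\subseteq S\setminus N_j$, so $z_a=0$ by (4). Thus $z$ is the membership vector of $x$, and $F(z)=1$ exactly when $x\in C$. In that event, the merged lookups include $x$, and by (4) they lie in $\operatorname{cl}(Z\cup\{x\})$.

The output is $\sigma(Q)$, where $Q$ is the union of $Z$ and all merged lookups. The two cases show that $Q\subseteq\operatorname{cl}(C\cup Z)$. Conversely, each item of $C$ either lies in $\operatorname{cl}(Z)$ or is the item $x$ of Case 2 for its own tag. Hence $C\cup Z\subseteq\operatorname{cl}(Q)$. By (1) the two closures are equal, so $\sigma(Q)=\sigma(C\cup Z)$. ∎

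Our lower bounds use the standard bound for the indexing problem (see, e.g., [16]).

**Lemma 8.** *Suppose a uniform string $y\in\{0,1\}^T$ is encoded in $s'$ bits using shared randomness, and its bits can be guessed from the encoding with average error probability at most $\eta$. Then $T\le6s'$ if $\eta=1/4$, and $T\le22s'$ if $\eta=3/8$.*

*Proof.* Let $\Pi$ be the encoding, $\omega$ the shared randomness, and $H$ the binary entropy function. Independence of the bits, Fano's inequality and concavity give
$$s'\ge I(y;\Pi\mid\omega)\ge\sum_iI(y_i;\Pi\mid\omega)\ge T(1-H(\eta)).$$
Now $1-H(1/4)>1/6$ and $1-H(3/8)>1/22$. ∎

*Proof of Theorem 2.* (a) We may assume that there are $C\subseteq S$ and blocks $Y_1,\dots,Y_b$ satisfying (3). Encode $y\in\{0,1\}^b$ by the fingerprint of $A=C\cup\bigcup_{i:y_i=1}Y_i$.

To guess $y_i$, compute the fingerprint of $B=C\cup Y_i$ and estimate $g(A\cap B)$. The intersection is $C$ if $y_i=0$, and $C\cup Y_i$ if $y_i=1$. By (2), in both cases the error is at most $e(C,S)$ with probability at least $3/4$. By (3), such an estimate determines $y_i$. Lemma 8 gives $b\le6s'$.

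(b) Apply Theorem 1 with $P=16b$ and $\delta=1/16$, and run the estimator of $\sigma$ on the output. There are three ways to fail.

First, the output may differ from $\sigma(C\cup Z)$. This has probability at most $1/16$.

Second, we may have $d(g(C),g(C\cup Z))>2e(C,S)$. Assign the items of $S\setminus C$ independently and uniformly to $P$ parts. Each part is distributed as $Z\setminus C$, and at most $b$ parts satisfy (3). This failure therefore has probability at most $b/P=1/16$.

Third, the estimate from $\sigma(C\cup Z)$ may miss $g(C\cup Z)$ by more than $e(C\cup Z,C\cup Z)$. Since $Z$ is independent of $\sigma$, this has probability at most $1/8$.

If none of these occurs, (2) and the triangle inequality bound the error by $3e(C,S)$. ∎

*Proof of Theorem 3.* Let $U=[s]\times[W]$, and let $\sigma(A)\in\{0,1\}^s$ indicate which of the $s$ rows meet $A$. This is an $s$-bit mergeable sketch. Let $A$ be a uniformly random subset of $U$. If $B$ is an entire column, then $\sigma(A\cap B)$ lists the bits of $A$ in that column.

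(a) Take $W=\lfloor P/8\rfloor$. The set $Z$ meets a given row with probability at most $1/8$. Each bit of $A$ can therefore be guessed from the fingerprint of $A$ with error probability at most $1/4+1/8$. By Lemma 8, the fingerprint has at least $sW/22$ bits.

(b) Take $g=\sigma$ with the Hamming distance, and $e=s/24$. With $C=\varnothing$ and $S=U$, the columns satisfy (3). Every block satisfying (3) has more than $s/12$ items. Hence $W\le b\le12W$.

An estimate that is within $3e=s/8$ with probability at least $3/4$ gets at most a $3/8$ fraction of the column wrong in expectation. Lemma 8 again requires $sW/22$ bits. ∎

### 2.4 Space-complexity analysis

Fix $g$ and $e$, and let $s$ be the least size of a mergeable sketch satisfying the hypothesis of Theorem 2(b). A mergeable sketch that answers Boolean queries within $e$ with probability $7/8$ satisfies the hypotheses of both parts of Theorem 2. It therefore needs at least
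$$\max(s,\ b/6)\ \text{ bits}.$$
In the other direction, since $k\le s$,
$$O\big(sb\log^2(2sb)\big)\ \text{ bits}$$
suffice for error $3e$ and success probability $3/4$. Substituting $b\le6s'$ gives the bound in the abstract. The fingerprint is never run: its existence only certifies that the statistic tolerates random false positives.

The number of copies depends on the rank of $\sigma$ and not on the precision of its registers. Suppose $\sigma$ has $k$ minimum or maximum registers of $O(\log\log n)$ bits each, with $k$ and $b$ independent of $n$. Then the MeetSketch also has $O(\log\log n)$ bits.

## 3 Results

We now apply the theorems to three broad settings. In the first, the answer is exact.

**Corollary 9.** *Let $\sigma$ be mergeable with rank at most $k$, let $\Delta\ge1$, and let $0<\delta\le1/2$. With $O(\frac\Delta\delta\log^2\frac{k\Delta}\delta)$ copies of $\sigma$ per set, each Boolean query satisfying $|S\setminus C|\le\Delta$ returns exactly $\sigma(C)$ with probability at least $1-2\delta$.*

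*Proof.* Take $P=\lceil\Delta/\delta\rceil$ in Theorem 1. Then $Z\subseteq C$ except with probability $\delta$. ∎

For example, one can compute the connected components of the edges common to many nearly identical graphs, each sketched separately.

For the remaining results, fix $0<\tau<1/2$. A *union sketch* for a monotone nonnegative statistic is a mergeable sketch that estimates it with relative error $\tau$, with probability at least $7/8$. We use the tolerance $e(C,S)=\tau g(S)$.

**Corollary 10.** *Let $g$ be nonnegative, monotone and supermodular, with an $s$-bit union sketch. Then a mergeable sketch of $O(\frac s\tau\log^2\frac s\tau)$ bits estimates $g(C)$ within $3\tau g(S)$, with probability at least $3/4$ for each Boolean query.*

*Proof.* For disjoint blocks $Y_i\subseteq S\setminus C$, supermodularity gives
$$\sum_i\big(g(C\cup Y_i)-g(C)\big)\le g\Big(C\cup\bigcup_iY_i\Big)-g(C)\le g(S).$$
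Hence $b\le1/(2\tau)$, and Theorem 2(b) applies. ∎

This covers the number of triangles, or of copies of any fixed subgraph, formed by a set of edges. Any union sketch for triangles can thus be used for the question in the introduction, with error measured against the triangle count of the union.

Now let $g$ be monotone and subadditive, with $g(\varnothing)=0$ and $g>0$ on nonempty sets. Such a function has its own Jaccard index, $J(A,B)=g(A\cap B)/g(A\cup B)$. Let $M$ be the largest number of disjoint nonempty sets that each have at least half the $g$-value of their union.

**Corollary 11.** *For such $g$, fingerprints that distinguish $J\ge1/2$ from $J=0$ with probability at least $3/4$ need at least $M/6$ bits.*

*Conversely, suppose $g$ has an $s$-bit union sketch, and let $\beta=\tau^{-\log(M+1)}$. Then a mergeable sketch of $O(s\beta\log^2(s\beta))$ bits estimates $g(C)$ within $3\tau g(S)$, with probability at least $3/4$ for each Boolean query.*

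*Proof.* Let $Y_1,\dots,Y_M$ attain $M$, and encode $y\in\{0,1\}^M$ by the fingerprint of $A=\bigcup_{i:y_i=1}Y_i$. Then $J(A,Y_i)\ge1/2$ if $y_i=1$, and $J(A,Y_i)=0$ otherwise. Lemma 8 gives the lower bound.

By the definition of $M$, the union of any $M+1$ disjoint nonempty sets has more than twice their least value. By grouping and induction, the union of $(M+1)^i$ such sets has more than $2^i$ times their least value, for each $i\ge1$.

By subadditivity, a block satisfying (3) has value greater than $2\tau g(S)$. Take $i=\lceil\log\frac1{2\tau}\rceil$. If there were $(M+1)^i$ disjoint such blocks, their union would have value greater than $g(S)$, which is impossible. Hence $b\le(M+1)^i\le\beta$, and Theorem 2(b) applies. ∎

Thus a constant-size fingerprint for one coarse similarity test already ensures that all Boolean queries cost only a factor $\operatorname{poly}(1/\tau)\log^2(2s)$ more than unions.

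As an example in LogLog space, partition a universe of $n$ items into groups $G$. For fixed $0<\alpha\le1$, let
$$g(A)=\sum_G|A\cap G|^\alpha .$$
This is a distinct-count version of the concave statistics of Cohen [17]. The following union sketch uses stable variables, in the manner of Pettie and Wang [18].

Give each item an independent standard exponential variable $E_x$. Give each group an independent variable $V_G>0$ with $\mathbb E\exp(-uV_G)=\exp(-u^\alpha)$. Writing $G(x)$ for the group of $x$, the register $\min_{x\in A}(E_x/V_{G(x)})^\alpha$ is exponential with rate $g(A)$. Averaging $O(\tau^{-2})$ independent registers and taking the reciprocal gives a union sketch. Each register can be stored in floating point, as in [1], using $O(\log\log n+\log\frac1\tau)$ bits.

By concavity, $b$ disjoint subsets of $S$ have total value at most $b^{1-\alpha}g(S)$, so $b\le(2\tau)^{-1/\alpha}$. Theorem 2(b) therefore answers Boolean queries within $3\tau g(S)$ using
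$$O\!\left(\tau^{-2-1/\alpha}\,\log^2\tfrac1\tau\,\big(\log\log n+\log\tfrac1\tau\big)\right)\ \text{bits}.$$
In the limit $\alpha\to0$, the statistic counts the groups that $A$ meets. Unions remain easy, but $M$ is at least the size of the largest group. By Corollary 11, even two-set fingerprints then need space linear in that size.

## 4 Conclusion

Given a random oracle, every losslessly mergeable sketch can answer arbitrary Boolean queries up to random false positives, at a space cost that is nearly optimal in the worst case. If rare false positives are likely to change a statistic by more than twice its tolerance, then that statistic has no small fingerprint even for the intersection of two sets. Up to polynomial factors in space and a factor of three in error, a statistic therefore has a HyperMinHash-like sketch exactly when it has a mergeable sketch and an intersection fingerprint separately.

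The construction does not improve on specialized sketches for plain cardinality. We have not optimized its constants or its query time, and we report no experiments.

Two questions remain. The first is whether the squared logarithm in Theorem 1 can be reduced. The second concerns the product $ss'$. Theorem 3 shows that the product $sb$ is sometimes necessary, but leaves open whether an $s$-bit mergeable sketch and an $s'$-bit fingerprint can always be combined in nearly $s+s'$ bits.
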